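# Ordering to within one price unit of the minimum cost in large-scale selective assembly

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A firm orders parts of several types, sorts them into matching classes, and seeks an expected output $q$ at minimum cost. For two types and normally approximated yields, Weber (2025) obtained necessary optimality conditions and a closed-form order with a cost overage of $O(\sqrt q)$. We treat the exact multinomial model, with integer orders and any fixed number of types. For coprime integer prices and large $q$, rounding the solution of a skewness-corrected problem leaves an overage of at most one price unit, and none outside a set of real targets of density zero. If, in addition, the linear envelope problem has a unique solution, the minimum cost equals $\lceil\lambda q+\kappa\sqrt q+\kappa_0+O(q^{-1/2})\rceil$, with coefficients obtained from one linear and one convex program. Without uniqueness, a two-term expansion holds with remainder $O(\sqrt{\log q})$, an order attained with three types. For two types, we give a condition that, at every target, keeps the overage below the price of the cheaper part.

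**KEYWORDS** Cost minimization; Edgeworth expansion; integer ordering; selective assembly

## 1. Introduction

In selective assembly, components are measured and graded, and only components of equal grade are joined. A watchmaker, for instance, pairs each hairspring with a balance wheel from the corresponding bin. Because the grades in a delivery are random, some parts find no partner, and the order quantities have to allow for this loss.

Weber (2025) formulates the problem of reaching an expected output $q$ at minimum input cost. For two part types and a normal approximation of the yields, his Theorem 1 gives necessary optimality conditions. His Theorem 2 solves a piecewise-linear "envelope" problem, and his Lemma 6 bounds the relative cost overage of the rescaled envelope solution by $O(q^{-1/2})$. The absolute overage may thus grow like $\sqrt q$. A precise treatment of more than two types is left open.

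This article strengthens these results for the exact yields and integer orders.

- For two types and every target, a marginal condition is *sufficient* for a relative overage of $O(1/q)$, with a constant that does not depend on the grade probabilities. It gives an exact optimum when the price ratio is an integer (Theorem 1).
- For any number of types, integer prices, and large targets, a rounding rule has an absolute overage of at most one price unit. It is exactly optimal outside a set of real targets of density zero (Theorem 2).
- If the envelope solution is also unique, the rule and the minimum cost have explicit expressions in $q$ (Theorem 3). This is our main result. It shows that the earlier two-type rule does lose an amount of order $\sqrt q$, except in a balanced case (Corollary 1).
- Without uniqueness, we determine the minimum cost up to $O(\sqrt{\log q})$ and show that the order of this remainder cannot be reduced (Theorem 4).

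Theorems 2–4 are asymptotic. Their constants, and the targets beyond which they apply, depend on the system and are not computed here.

### 1.1. Literature

The design of matching classes is studied by Mease *et al.* (2004) and Weber (2021); we take the classes as given. The ordering model and its envelope are due to Weber (2022) for two classes and to Weber (2025) for any number of classes. To our knowledge, the latter contains the best earlier guarantee for this problem. Related work on assembly with random yields, but without matching across several grades, includes Gerchak *et al.* (1994) and Gurnani *et al.* (2000); see Yano and Lee (1995) for a survey.

Adding a square-root safety margin to a deterministic plan is an established idea in service systems (Borst *et al.*, 2004) and assemble-to-order systems (Plambeck and Ward, 2006). Janssen *et al.* (2011) refine square-root staffing by a constant term, and Randhawa (2016) and Sanders *et al.* (2016) analyze vanishing optimality gaps of such prescriptions. We borrow this strategy of expanding to constant order. What is added here is its use for a vector of integer decisions near a kink of the envelope, where it identifies the exact optimum, together with the analysis of ties. Moments of extremes of normal variables go back to Clark (1961). The identity between the gradient of an expected extreme and the selection probabilities is familiar from discrete choice (McFadden, 1981).

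## 2. Model

### 2.1. Matching classes and expected output

There are $I\ge2$ part types $i\in\mathcal I$ and $M$ matching classes, or grades, $m\in\mathcal M$. Independently of all other parts, a type-$i$ part has grade $m$ with probability $p_{i,m}\in(0,1)$. We require only $\sum_m p_{i,m}\le1$, so off-spec parts are allowed. Under an order $x\in\mathbb N^I$, where $\mathbb N=\{0,1,\dots\}$, the number $X_{i,m}$ of type-$i$ parts of grade $m$ is binomial with parameters $(x_i,p_{i,m})$. Given weights $\eta_m>0$, the expected output is

$$F(x)=\sum_{m}\eta_m\,\mathbb E\Big[\min_{i}X_{i,m}\Big].\tag{1}$$

By Jensen's inequality, it is at most the *envelope output*

$$\bar F(x)=\sum_m\eta_m\min_i\,p_{i,m}x_i .\tag{2}$$

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\mathbf 1=(1,\dots,1)$. Floors and ceilings of vectors are taken componentwise. The letters $a$ and $K$ denote positive constants that may change from line to line and do not depend on the target $q$.

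### 2.2. Corrected normal approximation

Let $Z_1,\dots,Z_I$ be independent standard normal variables. For $x\in\mathbb R^I_{++}$, set

$$\sigma_{i,m}(x)=\sqrt{p_{i,m}(1-p_{i,m})x_i},\qquad W_{i,m}=p_{i,m}x_i+\sigma_{i,m}(x)Z_i .$$

The normal approximation of $F$ is

$$G(x)=\sum_m\eta_m\,\mathbb E\Big[\min_iW_{i,m}\Big].\tag{3}$$

It ignores the skewness of the yields, which can shift the output by an amount of constant order. With $b_{i,m}=(1-2p_{i,m})/6$, we therefore define the *corrected output*

$$\tilde F(x)=G(x)+\sum_m\eta_m\sum_ib_{i,m}\,\mathbb E\Big[(Z_i^2-1)\,1_{\{W_{i,m}=\min_jW_{j,m}\}}\Big].\tag{4}$$

Whatever the number of types, these expectations reduce to one-dimensional integrals; see (18).

**Lemma 1 (Approximation error).** *The function $\tilde F$ is smooth. For any compact $\mathcal K\subset\mathbb R^I_{++}$, the following hold uniformly over $x\in q\mathcal K$, for large $q$.*

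*(i) If $x$ is integer, then $F(x)=\tilde F(x)+O(q^{-1/2})$.*

*(ii) $\tilde F(x)=G(x)+O(1)=\bar F(x)+O(\sqrt q)$.*

*(iii) $\nabla\tilde F(x)=O(1)$, $\ \mathbf 1\cdot\nabla\tilde F(x)\ge a$, and $\nabla^2\tilde F(x)=O(q^{-1/2})$.*

All proofs are in the Appendix.

## 3. Minimum-cost selective matching

### 3.1. Problem statement

Given prices $c\in\mathbb R^I_{++}$ and a target $q>0$, the firm solves

$$C(q)=\min\{c\cdot x:\ x\in\mathbb N^I,\ F(x)\ge q\}.\tag{$*$}$$

A solution exists, since $F(n\mathbf 1)\to\infty$ and any budget admits only finitely many orders. The *overage* of an order $x$ is $c\cdot x-C(q)$.

By *integer prices* we mean that the $c_i$ are integers with greatest common divisor one. Any prices with rational ratios take this form in a suitable *price unit*.

### 3.2. Optimal input for two part types

Let $I=2$, and label the types so that $\gamma=c_1/c_2\ge1$. For $k\in\mathbb N$, interpolate $F(k,\cdot)$ linearly between integers. The type-2 requirement is then

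$$\chi(k)=\min\{y\ge0:F(k,y)\ge q\},$$

with $\min\emptyset=\infty$.

**Theorem 1.** *Let $I=2$ and $q>0$. The sequence $\chi$ is nonincreasing and convex, and there is a $k\ge1$ with $\chi(k)<\infty$ and*

$$\chi(k)-\chi(k+1)\le\gamma\le\chi(k-1)-\chi(k).\tag{5}$$

*For every such $k$, the order $x=(k,\lceil\chi(k)\rceil)$ is feasible in $(*)$, and*

$$c\cdot x-C(q)<c_2,\qquad\frac{c\cdot x-C(q)}{C(q)}<\frac{\max_m\eta_m}{(1+\gamma)\,q}.\tag{6}$$

*If $\gamma$ is an integer, then $x$ is optimal.*

Condition (5) is a discrete counterpart of the rate-of-substitution condition in Weber (2025, Theorem 1). By monotonicity and convexity, both $\chi(k)$ and $k$ can be found by bisection. For unit weights, the relative overage is below $1/(2q)$, however many classes there are.

### 3.3. Envelope optimization

We return to an arbitrary $I$. The envelope problem for a unit target,

$$\lambda=\min\{c\cdot x:\ x\in\mathbb R^I_+,\ \bar F(x)\ge1\},\tag{$**$}$$

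is a linear program. Its solution set $\Xi$ is a compact polytope in $\mathbb R^I_{++}$. It is a single point unless $c$ is orthogonal to one of the finitely many bounded edges of the feasible set. By homogeneity, $c\cdot x\ge\lambda\bar F(x)$ for all $x\ge0$.

From now on, $\mathcal K\subset\mathbb R^I_{++}$ is a fixed compact box with $\Xi$ in its interior. Consider the corrected problem

$$\tilde C(q)=\min\{c\cdot x:\ x\in q\mathcal K,\ \tilde F(x)\ge q\}.\tag{7}$$

**Lemma 2 (Localization).** *For large $q$, problem (7) has a solution $\tilde x(q)$. All solutions of $(*)$ and of (7) lie within distance $O(\sqrt q)$ of $q\Xi$.*

### 3.4. Integer solution

For integer prices, fix $e\in\mathbb Z^I$ with $c\cdot e=1$. Given a real order $x^\circ$ and an integer budget $n$, the integer vector

$$x[n]=\lfloor x^\circ\rfloor+\big(n-c\cdot\lfloor x^\circ\rfloor\big)\,e\tag{8}$$

costs exactly $n$. Given also a cost estimate $V$, the *rounding of $(x^\circ,V)$* is $x[\lceil V\rceil]$ if this order is feasible in $(*)$, and $x[\lceil V\rceil+1]$ otherwise. It takes a single evaluation of $F$.

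**Theorem 2.** *Let $I\ge2$, and put $x^\circ(q)=\tilde x(q)$ and $V(q)=\tilde C(q)$.*

*(i) For integer prices and all large $q$, the rounding $\hat x(q)$ of $(x^\circ(q),V(q))$ is feasible in $(*)$, and*

$$\Big\lceil V(q)-\frac K{\sqrt q}\Big\rceil\le C(q)\le c\cdot\hat x(q)\le\Big\lceil V(q)+\frac K{\sqrt q}\Big\rceil.\tag{9}$$

*Its overage is therefore at most one for large $q$. It is optimal for all $q\in[1,N]$ outside a set of Lebesgue measure $O(\sqrt N)$.*

*(ii) If some price ratio is irrational, then $C(q)-V(q)\to0$ as $q\to\infty$.*

Problem (7) is not claimed to be convex, and it has to be solved anew for each target. The next section removes both drawbacks when the envelope solution is unique.

### 3.5. Explicit solution

Choose $\bar\xi$ in the relative interior of $\Xi$, and let $A_m=\arg\min_ip_{i,m}\bar\xi_i$ be the set of *bottleneck types* in grade $m$. For $v\in\mathbb R^I$ and $\xi\in\mathbb R^I_{++}$, put

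$$H(v;\xi)=\sum_m\eta_m\,\mathbb E\Big[\min_{i\in A_m}\{p_{i,m}v_i+\sigma_{i,m}(\xi)Z_i\}\Big].\tag{10}$$

For $\xi\in\Xi$, the order $q\xi+\sqrt q\,v$ produces about $q+\sqrt q\,H(v;\xi)$. This leads to the *safety-stock problem*

$$\psi(\xi)=\min_{v\in\mathbb R^I}\Psi(v;\xi),\qquad\Psi(v;\xi)=c\cdot v-\lambda H(v;\xi),\tag{11}$$

which is smooth, convex, and independent of $q$.

**Lemma 3 (Safety stock).** *(i) For all $\xi\in\Xi$, it holds that $A_m\subset\arg\min_ip_{i,m}\xi_i$. In particular, $A_m$ does not depend on the choice of $\bar\xi$.*

*(ii) Problem (11) has a solution $u$ with $H(u;\xi)=0$, so $\psi(\xi)=c\cdot u$. The functions $\psi$ and $H(v;\cdot)$ are Lipschitz on $\mathcal K$, the latter uniformly in $v$.*

*(iii) If $\Xi=\{\xi\}$, then this $u$ is unique and $\psi(\xi)>0$. Moreover, the Hessian of $\Psi(\cdot\,;\xi)$ is everywhere positive definite on the subspace $c^\perp$.*

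Suppose that $\Xi=\{\xi\}$, and let $J_m(v)$ be the almost surely unique type that attains the minimum in (10). Define

$$T(v)=\sum_m\eta_m\sum_{i\in A_m}\mathbb E\Big[\Big(\frac{\sigma_{i,m}(\xi)\,v_i}{2\xi_i}Z_i+b_{i,m}(Z_i^2-1)\Big)1_{\{J_m(v)=i\}}\Big].\tag{12}$$

The first term accounts for the change in yield variance caused by the safety stock, and the second for skewness. Set $\kappa=c\cdot u$ and $\kappa_0=-\lambda T(u)$.

**Theorem 3.** *Let $I\ge2$, and suppose that $(**)$ has a unique solution $\xi$. Then all conclusions of Theorem 2 hold with*

$$x^\circ(q)=q\,\xi+\sqrt q\,u,\qquad V(q)=\lambda q+\kappa\sqrt q+\kappa_0 .\tag{13}$$

*For integer prices, the following hold in addition.*

*(i) The rounding $\hat x(q)$ is optimal for all but $O(N^{3/4})$ of the targets $q\in\{1,\dots,N\}$.*

*(ii) For every $q\ge1$, some solution of $(*)$ lies within distance $K$ of $x^\circ(q)$.*

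By (ii), even at an exceptional target an exact optimum is among a bounded number of candidates.

For two types, the coefficients follow from one scalar equation. Let $\mathcal M^*=\{m:A_m=\{1,2\}\}$ be the set of critical grades, let $\alpha_i=c_i\xi_i/\lambda$ be the cost shares, and put $\mu_m=p_{1,m}\xi_1$. For $m\in\mathcal M^*$, set

$$s_m=\sqrt{\mu_m(2-p_{1,m}-p_{2,m})},\qquad\omega_{i,m}=\frac{1-p_{i,m}}{2-p_{1,m}-p_{2,m}}.$$

**Corollary 1 (Two part types).** *Let $I=2$ and $\Xi=\{\xi\}$. There is a unique $\delta\in\mathbb R$ with*

$$\sum_{m\in\mathcal M^*}\eta_m\mu_m\,\Phi(\mu_m\delta/s_m)=\alpha_1-\sum_{m:\,A_m=\{1\}}\eta_m\mu_m .\tag{14}$$

*Put $z_m=\mu_m\delta/s_m$, $\ \beta=\sum_{m\in\mathcal M^*}\eta_ms_m\phi(z_m)$, $\ \theta_1=\beta-\alpha_2\delta$, and $\theta_2=\beta+\alpha_1\delta$. Then $u_i=\theta_i\xi_i$, $\ \kappa=\lambda\beta$, and*

$$\kappa_0=\lambda\sum_{m\in\mathcal M^*}\eta_m\phi(z_m)\Big[\frac{s_m}2(\omega_{1,m}\theta_1+\omega_{2,m}\theta_2)+z_m(\omega_{1,m}b_{1,m}-\omega_{2,m}b_{2,m})\Big].\tag{15}$$

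*The rescaled envelope order $q^2\xi/G(q\xi)$ of Weber (2025, Eq. (15)) has the overage*

$$\lambda\sqrt q\sum_{m\in\mathcal M^*}\eta_ms_m\big(\phi(0)-\phi(z_m)\big)+O(1),\tag{16}$$

*which is of exact order $\sqrt q$ unless $\delta=0$.*

Rescaling keeps the input proportions of the envelope solution, whereas the optimal safety stock generally has different proportions.

### 3.6. Tied envelope solutions

When $\Xi$ is not a single point, the cost of the safety stock breaks the tie. We extend the definition of $\kappa$ by setting $\kappa=\min_{\xi\in\Xi}\psi(\xi)$.

**Theorem 4.** *For any $I\ge2$, any positive prices, and large $q$,*

$$-K\le C(q)-\lambda q-\kappa\sqrt q\le K\sqrt{\log q}.\tag{17}$$

*The upper bound improves to $K$ if $\psi$ attains its minimum over $\Xi$ in the relative interior of $\Xi$, which is always so for $I=2$. There is an instance with $I=3$ and $M=2$ in which the middle expression is at least $a\sqrt{\log q}$ for all large $q$.*

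Thus a cost formula of the form (13) can fail when the envelope solution is not unique.

## 4. Application

### 4.1. Two part types

Example 1 of Weber (2025) has unit weights, prices $c=(3,1)$, and

$$p_1=(0.4,0.2,0.1,0.1,0.2),\qquad p_2=(0.2,0.1,0.1,0.2,0.4).$$

Here $\xi=(1,2)$, $\lambda=5$, and $\mathcal M^*=\{1,2\}$. Equation (14) becomes $2\Phi(z_1)+\Phi(z_2)=1$, with root $\delta\approx-0.918$. To three decimals,

$$x^\circ(q)=\big(q+0.853\sqrt q,\ 2q-0.130\sqrt q\big),\qquad V(q)=5q+2.430\sqrt q+0.472 .$$

The firm should therefore buy *fewer* type-2 parts than the envelope solution prescribes. Rescaling buys more, at an overage of about $0.226\sqrt q$.

At $q=1000$, the formulas give $x^\circ\approx(1027.0,\,1995.9)$ and $V\approx5077.3$. The rescaled order $(1017.1,\,2034.2)$ costs about $5085.4$. Since $\gamma=3$, Theorem 1 provides an exact optimum for this instance at every target.

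### 4.2. Three part types

Let $I=M=3$, with unit prices and weights, $p_{i,i}=1/2$, and $p_{i,m}=1/4$ for $m\ne i$. Then

$$\bar F(x)\le\tfrac14\sum_m\min_{i\ne m}x_i\le\tfrac14(x_1+x_2+x_3),$$

with equality throughout exactly when $x_1=x_2=x_3$. Hence $\lambda=4$, and $\xi=\frac43\mathbf 1$ is unique.

Weber (2025, Section 3.7) proposes to solve the multi-type envelope problem by balancing all types in a single grade. Here that gives the permutations of $(1,2,2)$, which cost $5$. Those candidates therefore need not contain the envelope optimum when $I\ge3$, and the full program $(**)$ is required.

In this example, $A_m=\mathcal I\setminus\{m\}$ and $\sigma_{i,m}(\xi)=1/2$ for $i\in A_m$, so $H(0;\xi)=-3/(2\sqrt\pi)$. Symmetry gives $u=(2/\sqrt\pi)\mathbf 1$ and $T(u)=-9/(8\pi)$. By Theorem 3,

$$C(q)=\Big\lceil4q+6\sqrt{q/\pi}+\frac9{2\pi}+O(q^{-1/2})\Big\rceil .$$

## 5. Conclusion

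For integer prices and large targets, the ordering problem can be solved to within one price unit for any number of part types, and exactly for most real targets. When the envelope solution is unique, the order consists of that solution, a square-root safety stock, and a bounded integer adjustment.

For more than two types, the analysis gives no explicit constants and does not cover a number of classes that grows with the target. These questions remain open, as does dynamic reordering with leftover parts.

## Appendix: Proofs

**Preliminaries.** For a nonempty $A\subset\mathcal I$, $y\in\mathbb R^A$, and $s\in\mathbb R^A_{++}$, let $g(y,s)=\mathbb E[\min_{i\in A}(y_i+s_iZ_i)]$, and let $J$ be the minimizing index. For $k\in\{0,1,2\}$, put

$$h_{i,k}(y,s)=\mathbb E\big[Z_i^k1_{\{J=i\}}\big]=\int_{\mathbb R}z^k\phi(z)\prod_{j\in A\setminus\{i\}}\Phi\Big(\frac{y_j-y_i-s_iz}{s_j}\Big)dz.\tag{18}$$

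Then $g=\sum_i(y_ih_{i,0}+s_ih_{i,1})$. By dominated convergence, $\partial g/\partial y_i=h_{i,0}$ and $\partial g/\partial s_i=h_{i,1}$.

Any polynomial times $\phi$ is bounded. Differentiating under the integral in (18) thus shows that $h_{i,k}$ is smooth, and that it and each of its derivatives are bounded uniformly over all $y$ and over $s$ in a compact set. Apart from the weight $\eta_m$, the grade-$m$ term of $\tilde F(x)$ is

$$\sqrt q\,g(y,s)+\sum_{i\in A}b_{i,m}(h_{i,2}-h_{i,0})(y,s),\qquad y_i=\frac{p_{i,m}x_i}{\sqrt q},\quad s_i=\sigma_{i,m}(x/q),\tag{19}$$

with $A=\mathcal I$.

We also need to delete abundant types. Let $x\in q\mathcal K$ and $j\in A\subset\mathcal I$, and suppose that $p_{i,m}x_i-p_{j,m}x_j\ge\Delta\ge0$ for all $i\notin A$. Then using $A$ instead of $\mathcal I$ changes (19) by

$$O\big(\sqrt q\,\exp(-a\Delta^2/q)\big).\tag{20}$$

Indeed, for $i\notin A$ the difference $W_{j,m}-W_{i,m}$ is normal, with mean at most $-\Delta$ and variance $O(q)$. Hence both $\mathbb E(W_{j,m}-W_{i,m})^+$ and $\mathbb P(W_{j,m}>W_{i,m})^{1/2}$ obey the bound (20). Summed over $i\notin A$, the former bounds the change in the expected minimum. The latter controls the change in the correction term, by the Cauchy–Schwarz inequality.

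**Proof of Lemma 1.** Smoothness follows from (19).

(i) Let $X$ be binomial with parameters $(n,p)$, for a fixed $p\in(0,1)$. Write $\sigma^2=np(1-p)$, $b=(1-2p)/6$, $t_y=(y-np)/\sigma$, and

$$S(y)=1-\Phi(t_y)+\frac b\sigma(t_y^2-1)\phi(t_y).$$

The nonuniform local Edgeworth expansion for lattice variables (Bhattacharya and Ranga Rao, 1976, Theorem 22.1, with four moments) gives

$$\Big|\mathbb P(X=k)-\frac{\phi(t_k)}\sigma\Big(1+\frac b\sigma(t_k^3-3t_k)\Big)\Big|\le\frac K{\sigma^3(1+t_k^4)},\qquad k\in\mathbb Z.\tag{21}$$

The approximating term is $-S'(k)$. Since $|S'''(y)|\le K\sigma^{-3}(1+t_y^4)^{-1}$, it may be replaced in (21) by $S(k-\frac12)-S(k+\frac12)$. These differences sum to one over $\mathbb Z$, as do the probabilities.

Now sum over the integers above $k$ if $t_k\ge0$, and over those up to $k$ otherwise. This gives $|\mathbb P(X>k)-S(k+\frac12)|\le K\sigma^{-2}(1+|t_k|)^{-3}$, whence

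$$\sum_{k\in\mathbb Z}\big|\mathbb P(X>k)-S(k+\tfrac12)\big|=O(1/\sigma).\tag{22}$$

Fix $m$, let $S_i$ be the function $S$ belonging to $X_{i,m}$, and put $\Pi=\prod_iS_i$. All standard deviations are of exact order $\sqrt q$, and the $S_i$ are bounded. By independence and (22),

$$\mathbb E\big[\min_iX_{i,m}\big]=\sum_{k\ge0}\prod_i\mathbb P(X_{i,m}>k)=\sum_{k\ge0}\Pi(k+\tfrac12)+O(q^{-1/2}).$$

By the midpoint rule, the last sum differs from $\int_0^\infty\Pi$ by at most $\frac18\int|\Pi''|$. This is $O(q^{-1/2})$, because $\int|S_i'|=O(1)$, while $\sup|S_i'|$ and $\int|S_i''|$ are $O(q^{-1/2})$.

Finally, expand $\Pi$ by splitting each $S_i$ into its normal tail and its correction. Each correction has supremum norm $O(q^{-1/2})$ and $L^1$-norm $O(1)$. Terms with two or more corrections therefore integrate to $O(q^{-1/2})$. The remaining terms integrate to

$$\mathbb E\big[(\min_iW_{i,m})^+\big]+\sum_ib_{i,m}\,\mathbb E\big[(Z_i^2-1)1_{\{0<W_{i,m}=\min_jW_{j,m}\}}\big].$$

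The $W_{i,m}$ have means and variances of order $q$, so dropping the positivity restrictions causes an exponentially small error. Summing over $m$ proves (i).

(ii) The correction in (4) is bounded, and $|G(x)-\bar F(x)|\le\sum_{m,i}\eta_m\sigma_{i,m}(x)=O(\sqrt q)$.

(iii) In (19), we have $\partial y_i/\partial x_i=p_{i,m}/\sqrt q$, $\ \partial s_i/\partial x_i=O(q^{-1})$, and $\partial^2s_i/\partial x_i^2=O(q^{-2})$. The chain rule gives the bound on the Hessian, as well as

$$\frac{\partial\tilde F}{\partial x_i}=\sum_m\eta_mp_{i,m}\,\mathbb P\big(W_{i,m}=\min_jW_{j,m}\big)+O(q^{-1/2}).$$

For each $m$, these probabilities sum to one over $i$. The two gradient bounds follow. □

**Proof of Theorem 1.** One more type-1 part yields one more grade-$m$ assembly exactly when it has grade $m$ and $X_{1,m}<X_{2,m}$. Thus

$$F(x_1+1,x_2)-F(x_1,x_2)=\sum_m\eta_mp_{1,m}\,\mathbb P(X_{1,m}<X_{2,m}).$$

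Binomial variables increase stochastically in the number of trials. This increment is therefore nonnegative, nonincreasing in $x_1$, and nondecreasing in $x_2$. The symmetric statement holds for type 2.

Extend $F$ to $\mathbb R^2_+$ by bilinear interpolation on each unit square. The extension is continuous and nondecreasing. Off the grid lines, $\partial_1F(x)$ is the increment above at $\lfloor x_1\rfloor$, interpolated linearly in $x_2$. So $\partial_1F$ is nonincreasing in $x_1$ and nondecreasing in $x_2$, and symmetrically for $\partial_2F$.

Along a segment with direction $(r_1,-r_2)$, where $r_1,r_2>0$, the derivative $r_1\partial_1F-r_2\partial_2F$ exists at all but finitely many points and is nonincreasing. Hence $F$ is concave on that segment. Any two points are either joined by such a segment or ordered componentwise. It follows that $\{F\ge q\}$ is convex, and that $\chi$ is convex and nonincreasing.

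Since $\chi(0)=\infty$ and $0\le\chi(k)<\infty$ for large $k$, the convex sequence $\gamma k+\chi(k)$ has a minimizer, and (5) characterizes its minimizers. Every feasible order satisfies $x_2\ge\chi(x_1)$. For a minimizer $k$, therefore,

$$C(q)\ge c_1k+c_2\chi(k)>c_1k+c_2\lceil\chi(k)\rceil-c_2 .$$

Feasible orders also satisfy $q\le\bar F(x)\le x_i\max_m\eta_m$ for both $i$. Hence $C(q)\ge(c_1+c_2)q/\max_m\eta_m$, which completes (6). If $\gamma$ is an integer, all costs are multiples of $c_2$, so an overage below $c_2$ is zero. □

**Proof of Lemma 2.** Take $\xi\in\Xi$. By Lemma 1, the order $\lceil(q+K\sqrt q)\xi\rceil$ is feasible in both problems, for a large fixed $K$ and all large $q$. In particular, (7) has a solution by compactness.

Any solution $x$ of either problem thus satisfies $c\cdot x\le\lambda q+O(\sqrt q)$. It also satisfies $\bar F(x)\ge q-O(\sqrt q)$, by $F\le\bar F$ or by Lemma 1(ii).

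As $\bar F$ is the minimum of finitely many linear functions, the set $\Xi=\{\xi\ge0:c\cdot\xi\le\lambda,\ \bar F(\xi)\ge1\}$ is defined by finitely many linear inequalities. The point $x/q$ violates them by at most $O(q^{-1/2})$. By Hoffman (1952), the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation. □

**Proof of Theorem 2.** We first derive the conclusions from three properties of $(x^\circ,V)$, each required for large $q$.

(a) $C(q)\ge V(q)-K/\sqrt q$.

(b) $c\cdot x^\circ(q)=V(q)+O(1)$. Moreover, for each $R$ there is a $K$ such that every integer $x$ with $\|x-x^\circ(q)\|\le R$ and $c\cdot x\ge V(q)+K/\sqrt q$ is feasible in $(*)$.

(c) $V(q)/q\to\lambda$, and $V(q')-V(q)\ge a(q'-q)$ for $q'\ge q$.

Consider integer prices. Since $C(q)$ is an integer, (a) gives the first inequality of (9). By (8) and (b), both candidates of the rounding rule lie within a bounded distance of $x^\circ(q)$. For large $q$, the budget $n=\lceil V+K/\sqrt q\rceil$ equals $\lceil V\rceil$ or $\lceil V\rceil+1$, and $x[n]$ is feasible by (b). So the rule returns a feasible order of cost at most $n$, which proves (9).

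The outer terms of (9) can differ only if $|V(q)-n|\le K/\sqrt q$ for some integer $n$. By (c), the large targets with this property for a given $n$ lie in an interval of length $O(n^{-1/2})$. Summing over $n=O(N)$ gives the measure $O(\sqrt N)$.

If some price ratio is irrational, then $\{c\cdot d:d\in\mathbb Z^I\}$ is dense in $\mathbb R$. Fix $\varepsilon>0$. Since $V-c\cdot\lfloor x^\circ\rfloor$ is bounded, one finite set of integer vectors contains, for every large $q$, a vector $d$ with $c\cdot(\lfloor x^\circ\rfloor+d)\in[V+\varepsilon,V+2\varepsilon]$. By (b), this order is feasible for large $q$. Together with (a), this proves $C-V\to0$.

It remains to verify (a)–(c) for $(\tilde x,\tilde C)$. By Lemma 2, all points used below lie in the interior of $q\mathcal K$.

For (a), let $x^*$ solve $(*)$. Lemma 1(i) gives $\tilde F(x^*)\ge q-O(q^{-1/2})$. By Lemma 1(iii), the point $x^*+Kq^{-1/2}\mathbf 1$ is feasible in (7).

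For (b), note that the output constraint binds at the interior solution $\tilde x$, and that its gradient is nonzero. The Lagrange condition gives $\nabla\tilde F(\tilde x)=\tau c$, where $\tau\ge a/(c\cdot\mathbf 1)$ by Lemma 1(iii). For integer $x$ with $\|x-\tilde x\|\le R$, Taylor's formula and Lemma 1 yield

$$F(x)=q+\tau\,\big(c\cdot x-\tilde C(q)\big)+O(q^{-1/2}),$$

which implies (b).

For (c), the limit follows from Lemma 2. For $r\in[0,1]$, the bound on $\nabla\tilde F$ shows that $\tilde x(q+r)-(r/K)\mathbf 1$ is feasible in (7) for the target $q$. Hence $\tilde C(q+r)-\tilde C(q)\ge ar$, and iteration extends this to all $r\ge0$. □

**Proof of Lemma 3.** Let $\mathcal V$ be the linear span of $\Xi$, and put

$$D(v)=c\cdot v-\lambda\sum_m\eta_m\min_{i\in A_m}p_{i,m}v_i .$$

For small $t>0$, we have $c\cdot(\bar\xi+tv)-\lambda\bar F(\bar\xi+tv)=tD(v)$. Hence $D(v)\ge0$, with equality exactly when $\bar\xi+tv$ lies in the cone generated by $\Xi$ for small $t>0$. As $\bar\xi$ is in the relative interior of that cone, $D(v)=0$ if and only if $v\in\mathcal V$. Since

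$$D(v)+D(-v)=\lambda\sum_m\eta_m\Big(\max_{i\in A_m}p_{i,m}v_i-\min_{i\in A_m}p_{i,m}v_i\Big),$$

we conclude that

$$v\in\mathcal V\iff p_{i,m}v_i\text{ is constant over }i\in A_m,\text{ for each }m.\tag{23}$$

(i) For $\xi\in\Xi$, the equality $D(\xi)=0$ reads $\sum_m\eta_m\min_{i\in A_m}p_{i,m}\xi_i=1=\bar F(\xi)$. So in every grade the minimum over $A_m$ equals the minimum over $\mathcal I$, and (23) gives the inclusion. Applying it to two relative interior points, in both directions, shows that they define the same sets $A_m$.

(ii) By (23) and the vanishing of $D$ on $\mathcal V$,

$$H(v+w;\xi)=H(v;\xi)+c\cdot w/\lambda,\qquad\Psi(v+w;\xi)=\Psi(v;\xi),\qquad w\in\mathcal V.\tag{24}$$

Jensen's inequality gives $\Psi(\cdot\,;\xi)\ge D$. By continuity and homogeneity, $D(v)\ge a\|v\|$ on $\mathcal V^\perp$. Hence the minimum in (11) is attained. By (24), adding a multiple of $\bar\xi$ to a minimizer achieves $H=0$. The Lipschitz claims follow from

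$$|H(v;\xi)-H(v;\xi')|\le\sum_{m,i}\eta_m|\sigma_{i,m}(\xi)-\sigma_{i,m}(\xi')|.$$

(iii) Here $\mathcal V=\mathbb R\xi\ne\mathbb R^I$, so by (23) some $A_m$ has at least two elements. Jensen's inequality is then strict, and $\psi(\xi)>D(u)\ge0$.

By (18), $g_{ij}=\partial^2g/\partial y_i\partial y_j$ is positive for $i\ne j$. The rows of this Hessian sum to zero, since $g(y+t\mathbf 1,s)=g(y,s)+t$. Its quadratic form at $w$ is thus $-\sum_{i<j}g_{ij}(w_i-w_j)^2$.

By (23), the Hessian of $\Psi$ is therefore positive semidefinite with kernel $\mathbb R\xi$. As $c\cdot\xi=\lambda>0$, it is positive definite on $c^\perp$. The minimizers form a single line with direction $\xi$, and by (24) exactly one of them has $H=0$. □

**Proof of Theorem 3.** We suppress the argument $\xi$ of $H$ and $\Psi$. Consider integer orders $x=q\xi+\sqrt q\,v$ with $v$ in a fixed bounded set. By (20), with $\Delta$ of order $q$, we may take $A=A_m$ in (19) at an exponentially small error. The common value $p_{i,m}\xi_i$, for $i\in A_m$, can then be taken out of the minimum. Also,

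$$\sigma_{i,m}(x/q)=\sigma_{i,m}(\xi)\Big(1+\frac{v_i}{2\xi_i\sqrt q}\Big)+O(1/q).$$

A Taylor expansion of (19) in $s$, together with Lemma 1(i), gives

$$F(x)=q+\sqrt q\,H(v)+T(v)+O(q^{-1/2}).$$

Put $\Lambda(x)=c\cdot x-V(q)-\lambda(F(x)-q)$. Since $\kappa=\Psi(u)$ and $\kappa_0=-\lambda T(u)$,

$$\Lambda(x)=\sqrt q\,\big(\Psi(v)-\Psi(u)\big)-\lambda\big(T(v)-T(u)\big)+O(q^{-1/2}).\tag{25}$$

Let $d=x-x^\circ(q)=\sqrt q\,(v-u)$. The functions $\Psi$ and $T$ are smooth, and $\nabla\Psi(u)=0$. Therefore

$$\Lambda(x)\le K(1+\|d\|^2)/\sqrt q.\tag{26}$$

Suppose in addition that $c\cdot d=O(1)$. Write $d=d_0+(c\cdot d/\lambda)\xi$, so that $d_0\in c^\perp$ and $\|d-d_0\|=O(1)$. By (24) and Lemma 3(iii), applied on a compact set,

$$\Psi(v)-\Psi(u)=\Psi(u+d_0/\sqrt q)-\Psi(u)\ge a\|d_0\|^2/q .$$

Moreover, $|T(v)-T(u)|\le K\|d\|/\sqrt q$. Absorbing this linear term into the quadratic one, we obtain

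$$\Lambda(x)\ge(a\|d\|^2-K)/\sqrt q.\tag{27}$$

We now check properties (a)–(c) from the proof of Theorem 2. Property (c) is clear, as $\kappa>0$. Property (b) follows from (26) and $c\cdot x^\circ=V-\kappa_0$. Applying (b) to $\lceil x^\circ\rceil+k\mathbf 1$, with a large fixed integer $k$, gives $C(q)\le V(q)+O(1)$.

Let $x^*$ solve $(*)$. By Lemma 2 its vector $v$ is bounded, so (25) applies. Feasibility and $\Psi(v)\ge\Psi(u)$ give

$$C(q)-V(q)\ge\Lambda(x^*)\ge-O(1).$$

Thus $C(q)=V(q)+O(1)$, and $c\cdot(x^*-x^\circ)=O(1)$. Hence (27) applies to $x^*$ and improves the last display to (a). All conclusions of Theorem 2 follow.

(i) By (9), it suffices to count the integers $q\in(N,2N]$ for which $V(q)$ is within $K/\sqrt N$ of an integer, and then to sum over dyadic ranges. Put

$$E_\ell=\sum_{N<q\le2N}\exp\big(2\pi\sqrt{-1}\,\ell\,V(q)\big).$$

By the Erdős–Turán inequality (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 2.5), the number of these $V(q)$ that fall in a given interval modulo one differs from $N$ times its length by

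$$O\Big(\frac NL+\sum_{\ell=1}^L\frac{|E_\ell|}\ell\Big),$$

for any integer $L\ge1$.

Van der Corput's estimate (ibid., Chapter 1, Theorem 2.7) applies to a phase $f$ with $f''\le-\rho<0$ on $[n_1,n_2]$. It bounds the exponential sum over that range by $(|f'(n_2)-f'(n_1)|+2)(4\rho^{-1/2}+3)$. For $f=\ell V$, the first derivative varies by $O(\ell/\sqrt N)$. Since $\kappa>0$, we can take $\rho=a\ell N^{-3/2}$. Hence $|E_\ell|=O(\ell^{-1/2}N^{3/4})$ for $\ell\le L=\lfloor\sqrt N\rfloor$, and the count is $O(N^{3/4})$.

(ii) Let $q$ be large. Among the solutions of $(*)$, choose $x^*$ with the largest expected output. The order $x'=x[C(q)]$ from (8) has the same cost and lies within a bounded distance of $x^\circ(q)$. It is either infeasible or optimal, and in both cases $F(x')\le F(x^*)$. By (26) and (27),

$$a\|x^*-x^\circ(q)\|^2-K\le\sqrt q\,\Lambda(x^*)\le\sqrt q\,\Lambda(x')=O(1).$$

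This proves the claim for large $q$. On a bounded range of targets the optimal orders are bounded, so it suffices to enlarge $K$. □

**Proof of Corollary 1.** For the vector $u$ of Lemma 3, write $u_i=\theta_i\xi_i$, $\ \delta=\theta_2-\theta_1$, and $z_m=\mu_m\delta/s_m$. For $m\in\mathcal M^*$, the variable

$$U=\sqrt{\omega_{1,m}}\,Z_1-\sqrt{\omega_{2,m}}\,Z_2$$

is standard normal, and $J_m(u)=1$ exactly when $U<z_m$.

The condition $\partial\Psi/\partial v_1=0$ reads $c_1=\lambda\sum_m\eta_mp_{1,m}\mathbb P(J_m(u)=1)$, which is (14). The root is unique because $\mathcal M^*$ is nonempty, so the left-hand side of (14) increases strictly.

Conditioning on $U$ gives

$$\sigma_{i,m}(\xi)\,\mathbb E\big[Z_i1_{\{J_m(u)=i\}}\big]=-\omega_{i,m}s_m\phi(z_m),\qquad\mathbb E\big[(Z_i^2-1)1_{\{J_m(u)=i\}}\big]=(-1)^i\omega_{i,m}z_m\phi(z_m).$$

Both expectations vanish for $m\notin\mathcal M^*$. Therefore $0=H(u)=\nabla H(u)\cdot u-\beta=\kappa/\lambda-\beta$. This means $\alpha_1\theta_1+\alpha_2\theta_2=\beta$, which determines $\theta_1$ and $\theta_2$ as stated. Substitution in (12) gives (15).

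Finally, (20) yields $G(q\xi)=q-\beta_0\sqrt q+o(1)$, where $\beta_0=\phi(0)\sum_{m\in\mathcal M^*}\eta_ms_m$. The rescaled order thus costs $\lambda q+\lambda\beta_0\sqrt q+O(1)$. Subtracting $C(q)=\lambda q+\lambda\beta\sqrt q+O(1)$ proves (16). □

**Proof of Theorem 4.** *Lower bound.* Let $x^*$ solve $(*)$. Restricting each minimum to $A_m$ can only increase $G$. By Lemmas 1 and 2,

$$q\le F(x^*)\le\sqrt q\,H(x^*/\sqrt q;\,x^*/q)+K .$$

Hence $C(q)-\lambda q\ge\sqrt q\,\psi(x^*/q)-K$. The point $x^*/q$ is within $O(q^{-1/2})$ of $\Xi$, and $\psi$ is Lipschitz. This gives the lower bound in (17).

*Upper bound.* Let $\xi^*$ minimize $\psi$ on $\Xi$, and let $u$ be the corresponding vector from Lemma 3(ii). For a constant $L$, put

$$\varepsilon=L\sqrt{(\log q)/q},\qquad\xi'=(1-\varepsilon)\xi^*+\varepsilon\bar\xi,\qquad x=q\xi'+\sqrt q\,u .$$

Then $c\cdot x=\lambda q+\kappa\sqrt q$. For $j\in A_m$ and $i\notin A_m$, Lemma 3(i) gives $p_{i,m}x_i-p_{j,m}x_j\ge a\varepsilon q-K\sqrt q$. If $L$ is large enough, the error (20) is thus $O(1)$. By (24),

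$$\tilde F(x)=q+\sqrt q\,H(u;x/q)+O(1)=q+O(\sqrt{\log q}),$$

because $H(u;\xi^*)=0$ and $\|x/q-\xi^*\|=O(\varepsilon)$. By Lemma 1, the order $\lceil x+K\sqrt{\log q}\,\mathbf 1\rceil$ is feasible. This proves the upper bound.

If $\xi^*$ is in the relative interior of $\Xi$, take $\bar\xi=\xi^*$. Then $\|x/q-\xi^*\|=O(q^{-1/2})$, and $\lceil x+K\mathbf 1\rceil$ is already feasible. For $I=2$, either $\Xi$ is a point, or $\mathcal V=\mathbb R^2$. In the latter case every $A_m$ is a singleton by (23), so $\Psi=D=0$ and $\psi$ is constant.

*Sharpness.* Take $p_1=p_2=(\frac13,\frac23)$, $\ p_3=(\frac23,\frac13)$, $\ \eta=(1,1)$, and $c=(1,1,2)$. With $y=\min\{x_1,x_2\}$,

$$\bar F(x)=\tfrac13\min\{y,2x_3\}+\tfrac13\min\{2y,x_3\}\le\tfrac13(y+x_3)\le\tfrac16\,c\cdot x .$$

The cases of equality give $\lambda=6$ and $\Xi=\{(r,r,3-r):1\le r\le2\}$. Thus $A_1=\{1,2\}$ and $A_2=\{3\}$. At $\xi=(r,r,3-r)$,

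$$\Psi(v;\xi)=\mathbb E\big|v_1-v_2+\sqrt{2r}\,(Z_1-Z_2)\big|.$$

Hence $\psi(\xi)=2\sqrt{2r/\pi}$ and $\kappa=2\sqrt{2/\pi}$.

Let $x$ solve $(*)$, with $x_1\le x_2$ by symmetry, and write $(x_1+x_2)/2=q+t\sqrt q$. From $q\le\bar F(x)\le\min\{x_1,(x_1+x_3)/3\}$ we get $t\ge0$ and $x_1+x_3\ge3q$. Keeping only types 1 and 2 in grade 1, and only types 1 and 3 in grade 2, we obtain

$$C(q)-6q+K\ge c\cdot x-6G(x)\ge3\,\mathbb E|W_{1,1}-W_{2,1}|+6\,\mathbb E(W_{3,2}-W_{1,2})^+ .$$

The first difference is normal with variance $\frac49(q+t\sqrt q)$. The second has mean $(x_3-2x_1)/3\ge-t\sqrt q$ and variance $\frac29(x_1+x_3)\ge\frac23q$. Therefore

$$C(q)-6q+K\ge\kappa\sqrt{q+t\sqrt q}+6\sqrt q\;\mathbb E\big(\sqrt{2/3}\,Z_1-t\big)^+ .$$

Let $t_0=\frac12\sqrt{\log q}$. If $t\ge t_0$, the first term is at least $\kappa\sqrt q+\kappa t_0/3$ for large $q$. If $t<t_0$, the first term is at least $\kappa\sqrt q$, and the second is at least

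$$6\sqrt q\;\mathbb P\big(\sqrt{2/3}\,Z_1>t_0+1\big)=q^{5/16+o(1)}.$$

In both cases, $C(q)-6q-\kappa\sqrt q\ge a\sqrt{\log q}$ for large $q$. □
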